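# The Attainable Accuracy of Bootstraps for DEA Estimators When the Curvature of the Frontier May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency proofs of Kneip, Simar and Wilson for bootstraps of data envelopment analysis (DEA) estimators need a nonsingular Hessian of the frontier, which does not follow from strict convexity and smoothness. We determine what can be achieved without it. The data are iid, the dimension is fixed, and the density is continuous and positive along a strictly convex frontier in a known neighborhood of the point of interest. Error is the expected Kolmogorov distance from the true sampling distribution. Over frontiers with $s\ge2$ continuous derivatives, the smallest worst-case error, averaged logarithmically over sample sizes at a fixed data-generating process, is of exact order $(\log s)/s$. The lower bound covers every estimator of the distribution, and its order is attained by a bootstrap that uses the value of $s$. Even infinite differentiability does not permit consistency: over a Denjoy–Carleman class with log-convex weights, a consistent bootstrap exists if and only if the class is quasi-analytic.

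## 1 Introduction

Data envelopment analysis (DEA), which goes back to Farrell (1957) and Charnes et al. (1978), measures the efficiency of a firm against the convex, free-disposal hull of a sample. The hull lies inside the true production set, and the distribution of the resulting error depends on the local shape of the unknown frontier. Gijbels et al. (1999), Jeong and Park (2006) and Kneip et al. (2008) obtained limit laws involving the Hessian of the frontier. Kneip et al. (2008) also proved consistency of sub-sampling and of a double-smooth bootstrap.

Kneip et al. (2009) proposed a much faster bootstrap. It shrinks the estimated frontier by $h$ horizontally and by $h^2$ vertically, and places a uniform layer of observations along it. Their Theorem 4.1 is stated for strictly convex, twice continuously differentiable frontiers. Its proof uses a non-degenerate limit at the rate $n^{2/(p+q+1)}$, where $p$ and $q$ count inputs and outputs. This needs a nonsingular Hessian, which the listed assumptions do not imply: the frontier may depart from its tangent plane like $|z|^4$. We read their theorem as including the extra condition, and ask how far any other method could go without it.

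One might hope to replace the exponent in $h^2$ by an estimate. Bertail et al. (1999) estimate unknown rates within sub-sampling, and Dong et al. (2023) allow logarithmic factors in the rate. For monotone functions, Cattaneo et al. (2024) give a bootstrap that adapts to an unknown, finite order of flatness. Park et al. (2010) treat conical frontiers, where the degeneracy has a known form. Each of these approaches restricts how the error scales with the sample size. We show that in the DEA problem some restriction is unavoidable, and we find the cost of imposing only smoothness.

We assume iid data, a strictly convex frontier, and a continuous, positive density along it near the point of interest. The error of an estimated sampling distribution is its expected Kolmogorov distance from the truth. There are two main results.

First, suppose the frontier has $s\ge2$ continuous derivatives, and average the error over sample sizes $n$ with weights $1/n$. The best worst-case value of this average lies between two constant multiples of $(\log s)/s$, with constants depending only on $p+q$ (Corollary 5.1). The case $s=2$ shows that no bootstrap is consistent under the assumptions listed by Kneip et al. (2009).

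Second, suppose the frontier belongs to a Denjoy–Carleman class of infinitely differentiable functions with log-convex weights. A bootstrap consistent throughout the class exists exactly when the class is quasi-analytic (Corollary 5.2). Otherwise, every method fails for some frontier in the class, on a set of points occupying nearly all of a neighborhood. We also show that a Hessian which is merely *nonzero* permits a consistent bootstrap when $s\ge2(p+q)-1$.

The lower bounds hold at a fixed data-generating process (DGP). They therefore differ from impossibility results for *uniformly* consistent estimation of distributions, such as those of Leeb and Pötscher (2006). Putter and van Zwet (1996) study the existence of pointwise consistent resampling methods in general. Our results concern the sampling distribution, and do not exclude valid confidence intervals obtained without estimating it.

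Section 2 gives the model, and Section 3 replaces it by a Poisson model that needs no limit law. Section 4 constructs the bootstraps and Section 5 proves the lower bounds. The final section concludes.

## 2 The Model and the Measure of Accuracy

Let $\Psi\subset\mathbb R_+^{p+q}$ be the production set, let $(x_0,y_0)$ be a point of interest with positive coordinates, and put $d=p+q-1$. We use the coordinates of Kneip et al. (2009, Section 3). Thus $u=x'x_0/|x_0|$ and $z=(z^x,z^y)\in\mathbb R^d$, where $z^x$ is the component of $x$ orthogonal to $x_0$ and $z^y=y-y_0$. Then $\Psi=\{u\ge g(z)\}$ for a frontier function $g$, which may take the value $+\infty$.

Let $\mathcal C$ be the cone of free-disposal directions in these coordinates. For a sample $\mathcal Z_n=\{(Z_i,U_i)\}_{i=1}^n$, the DEA estimator is
$$\hat g(z)=\inf\{u\mid (z,u)\in\operatorname{conv}\mathcal Z_n+\mathcal C\}.$$
Put $\Delta_n=\hat g(0)-g(0)\ge0$. The input efficiency $\theta$ of $(x_0,y_0)$ and its DEA estimator satisfy $\hat\theta/\theta-1=\Delta_n/g(0)$.

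Fix a known closed cube $Q\subset\mathbb R^d$ centered at $0$. We take it small enough that the points of $Q\times\{|x_0|/2\}$ have positive inputs and outputs.

**Assumption 2.1.** *$\Psi$ is closed and convex, with freely disposable inputs and outputs. On $Q$, the function $g$ is finite and strictly convex, and the points $(z,g(z))$ have positive inputs and outputs.*

**Assumption 2.2.** *The observations are iid with a density $f$ vanishing outside $\Psi$. For some $\delta_0>0$, the restriction of $f$ to $\{z\in Q,\ 0\le u-g(z)\le\delta_0\}$ is continuous and positive.*

For an integer $s\ge1$, let $\mathcal P_s$ be the set of DGPs satisfying these assumptions with $g\in C^s(Q)$.

Let $M=(M_k)_{k\ge0}$ be a positive, log-convex sequence with $M_0=1$. The Denjoy–Carleman class $\mathcal P\{M\}$ consists of the DGPs in $\bigcap_s\mathcal P_s$ for which some constant $A$ satisfies
$$\sup_Q|\partial^\alpha g|\le A^{|\alpha|+1}M_{|\alpha|}\quad\text{for all }\alpha.$$
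The class is *quasi-analytic* if $\sum_kM_{k-1}/M_k=\infty$. In that case, a function on an interval that obeys such bounds and vanishes to infinite order at a point is identically zero. This is the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3). The analytic class $M_k=k!$ is quasi-analytic, while the Gevrey classes $M_k=(k!)^a$, $a>1$, are not.

Write $F_n(t)=\Pr(\Delta_n<t)$, and let $\|\cdot\|$ be the supremum norm. An *estimator* $\hat F$ is any measurable, possibly randomized rule that turns $\mathcal Z_n$ into a nondecreasing function $\hat F_n$ with values in $[0,1]$. Every bootstrap is such a rule, however its smoothing parameters are chosen. Define
$$R_n(\hat F,P)=E_P\|\hat F_n-F_n\|,\qquad \bar R(\hat F,P)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{R_n(\hat F,P)}n.$$
The estimator is *consistent* at $P$ if $R_n\to0$, which implies $\bar R=0$. The average $\bar R$ gives equal weight to each doubling of the sample size.

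Below, $c$ and $C$ are positive constants depending only on $d$, unless a subscript shows otherwise. For sets, $|\cdot|$ is Lebesgue measure.

## 3 A Poisson Re-characterization

Let $P\in\mathcal P_1$, and put
$$\varphi(z)=g(z)-g(0)-\nabla g(0)'z,\qquad K=\{(z,u)\mid u\ge\varphi(z)\},\qquad S_t=\{z\mid\varphi(z)\le t\}.$$
By strict convexity, the sets $S_t$ are bounded and shrink to $\{0\}$ as $t\downarrow0$.

For $\mathcal A\subset\mathbb R^{d+1}$, let $V(\mathcal A)=\inf\{u\mid(0,u)\in\operatorname{conv}\mathcal A\}$. For finite $\mathcal A$ this is a linear program with $d+1$ equality constraints. Hence, whenever $V(\mathcal A)<t$, some subset of at most $d+1$ points already has value below $t$. We call this subset a *witness*.

Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^{d+1}$, and define
$$G(\lambda,t)=\Pr\big(V(\Pi_\lambda\cap K)<t\big).$$
The value $V(\Pi_\lambda\cap K)$ is almost surely finite, since a set meeting all $2^d$ open orthants of $\mathbb R^d$ has $0$ in its convex hull. A value below $t$ requires a point of height below $t$, so
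$$G(\lambda,t)\le\lambda t|S_t|.\tag{3.1}$$

**Lemma 3.1.** *Let $\lambda,t>0$ and $b\ge1$, and let $k$ be a positive integer.*

*(i) $b^{-(d+1)}G(b\lambda,t)\le G(\lambda,t)\le G(b\lambda,t)$.*

*(ii) $G(b\lambda,t)\le G(\lambda,bt)\le G(b^{d+1}\lambda,t)$.*

*(iii) $G(\lambda,\cdot)$ is continuous. Its smallest median $\mu=\mu(\lambda)$ satisfies $G(\lambda,\mu/k)\le1/k$ and $G(\lambda,k\mu)\ge1-2^{-k}$.*

*(iv) $\|G(\lambda,\cdot+\epsilon)-G(\lambda,\cdot)\|\le C(\epsilon/\mu)^{1/2}$ for $\epsilon\ge0$.*

**Proof:** For (i), retain each point of $\Pi_{b\lambda}$ independently with probability $1/b$. This cannot decrease $V$, and a given witness survives with probability at least $b^{-(d+1)}$.

For (ii), the map $(z,u)\mapsto(z,bu)$ divides the intensity by $b$, multiplies $V$ by $b$, and maps $K$ into itself. The map $(z,u)\mapsto(z,u)/b$ multiplies the intensity by $b^{d+1}$, divides $V$ by $b$, and also maps $K$ into itself. These give the two inequalities.

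Together, (i) and (ii) imply
$$0\le G(\lambda,bt)-G(\lambda,t)\le(d+1)^2\log b.\tag{3.2}$$
With (3.1), this proves continuity. Superposing $k$ independent processes gives $1-G(k\lambda,t)\le(1-G(\lambda,t))^k$. By (ii), therefore,
$$G(\lambda,k\mu)\ge G(k\lambda,\mu)\ge1-2^{-k},\qquad G(\lambda,\mu/k)\le G(\lambda/k,\mu)\le1-2^{-1/k}\le1/k.$$
This proves (iii), which in turn gives $G(\lambda,t)\le2t/\mu$.

For (iv) we may assume $\epsilon\le\mu$. If $t\le(\epsilon\mu)^{1/2}$, the last bound gives $G(\lambda,t+\epsilon)\le4(\epsilon/\mu)^{1/2}$. For larger $t$, use (3.2) with $b=1+\epsilon/t$. ∎

The next lemma is the key to the upper bound. It controls departures from $1/\lambda$ scaling by the increments of a single monotone function,
$$m(\lambda)=E\log\big(\lambda V(\Pi_\lambda\cap K)\big).$$
The tail bounds in Lemma 3.1(iii) give
$$|m(\lambda)-\log(\lambda\mu(\lambda))|\le C.\tag{3.3}$$

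**Lemma 3.2.** *The function $m$ is nondecreasing, and for every $L\ge1$,*
$$\sup_t|G(\lambda/L,Lt)-G(\lambda,t)|\le e^{d+1}\big[m(\lambda)-m(\lambda/(eL))\big].$$

**Proof:** The distribution function of $\log(\lambda V(\Pi_\lambda\cap K))$ is $J(\lambda,v)=G(\lambda,e^v/\lambda)$. It is nonincreasing in $\lambda$ by Lemma 3.1(ii), so $m$ is nondecreasing.

Fix $t>0$ and let $K^L=\{u\ge L\varphi(z)\}\subset K$. Vertical scaling shows that
$$\delta(\lambda):=G(\lambda/L,Lt)-G(\lambda,t)=\Pr\big(V(\Pi_{\lambda/L}\cap K)<Lt\le V(\Pi_{\lambda/L}\cap K^L)\big).$$
Deleting points preserves the second inequality in this event. It preserves the first if a witness survives. Hence $\delta(\xi\lambda)\ge\xi^{d+1}\delta(\lambda)$ for $0<\xi\le1$.

For $\xi\in[1/e,1]$ and $v=\log(\xi\lambda t)$, it follows that
$$e^{-(d+1)}\delta(\lambda)\le J(\xi\lambda/L,v)-J(\xi\lambda,v)\le J(\lambda/(eL),v)-J(\lambda,v).$$
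These values of $v$ fill an interval of length one. The last expression is nonnegative for all $v$, and its integral over $\mathbb R$ is $m(\lambda)-m(\lambda/(eL))$. ∎

Put $f_0=f(0,g(0))$, $H_n=G(nf_0,\cdot)$ and $\mu_n=\mu(nf_0)$.

**Lemma 3.3.** *For $P\in\mathcal P_1$, we have $\Pr(\hat g(0)=V(\mathcal Z_n))\to1$ and $\|F_n-H_n\|\to0$. The latter remains true if $H_n$ is computed from any convex function agreeing with $g$ near $0$.*

**Proof:** Subtract the tangent plane from $u$, which preserves volume. Fix $\delta\in(0,1/2)$, and choose $T>0$ so small that $|f/f_0-1|\le\delta$ on $K_T=K\cap\{u\le T\}$.

There is a constant $C_{P,T}$ such that $|z|\le C_{P,T}u$ on both $K\setminus K_T$ and $\mathcal C$. For the first set, this holds because $\varphi$ grows at least linearly away from $0$. For the second, short vectors in $\mathcal C$ belong to $K$ by free disposability. Thus $u>0$ on $\mathcal C\setminus\{0\}$, and compactness gives the bound.

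Let $\mathcal A_n=\mathcal Z_n\cap K_T$. With probability tending to one $V(\mathcal A_n)$ is finite. Duality then gives an affine function $a_n$ with $a_n(z)\le u$ on $\mathcal A_n$ and $a_n(0)=V(\mathcal A_n)\ge0$.

For small fixed $r$ and coordinate vectors $e_j$, the points $(\pm re_j,2\varphi(\pm re_j))$ are interior to $K_T$. They therefore lie in $\operatorname{conv}\mathcal A_n$ with probability tending to one, and then
$$a_n(0)+r|\partial_ja_n|\le2\max_\pm\varphi(\pm re_j).$$
The right side is $o(r)$ as $r\to0$. Hence $a_n(0)\to0$ and $\nabla a_n\to0$ in probability.

Once $a_n(0)\le T/2$ and $|\nabla a_n|\le1/(2C_{P,T})$, the half-space $\{u\ge a_n(z)\}$ contains $K\setminus K_T$ and is stable under addition of $\mathcal C$. Neither the observations outside $K_T$ nor free disposal then changes the value $V(\mathcal A_n)$. The same argument localizes the Poisson model to $K_T$, whatever the convex continuation of $g$.

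Poisson variables with means $(1\pm\delta)n$ bracket $n$ with probability tending to one. We can thus couple $\mathcal A_n$ to lie between Poisson processes on $K_T$ with intensities $(1\pm\delta)^2nf_0$, again with probability tending to one. Lemma 3.1(i) gives $\limsup\|F_n-H_n\|\le C\delta$. Now let $\delta\to0$. ∎

Since $\hat g(0)/g(0)\to1$ in probability, (3.2) and Lemma 3.3 let us convert estimators of the law of $\Delta_n$ into estimators of the law of $\hat\theta/\theta-1$, and conversely. The risk changes by $o(1)$, so our results apply to either quantity.

## 4 The Bootstrap

### 4.1 Two regimes

A frontier with $s$ derivatives can be estimated with error $o(n^{-1+d/s})$. If the DEA error is at least of order $n^{-1+d/s}$, we may therefore simulate from a smooth estimate.

If the DEA error is smaller, then $m$ has grown by at most about $(d/s)\log n$. By Lemma 3.2, the error must have scaled almost like $1/n$ at most of the preceding sample sizes. In that regime we use sub-samples and the rate $n$.

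### 4.2 Estimating the frontier and the density

We use polynomial envelopes in the manner of Hall et al. (1998), with a Lepski-type selection rule as in Jirak et al. (2014). The rates are familiar, and we prove the version needed here for completeness.

Let $\epsilon_{n,k}=n^{-k/(k+d)}(\log n)^3$. Partition $Q$ into $\lceil n^{1/(k+d)}\rceil^d$ congruent cubes. On each cube, let $\tilde g_k$ maximize $\int\pi$ over polynomials $\pi$ of degree less than $k$ with $\pi(Z_i)\le U_i$ for all $Z_i$ in the cube. Set $\tilde g_k=0$ there if no maximizer exists.

Let $\tilde g=\tilde g_{\hat k}$, where $\hat k$ is the largest $k\le1+\log n$ such that $\|\tilde g_k-\tilde g_j\|\le2\epsilon_{n,j}$ for all $j\le k$.

**Lemma 4.1.** *For each $s$ and $P\in\mathcal P_s$, $\Pr(\sup_Q|\tilde g-g|\le3\epsilon_{n,s})\to1$.*

**Proof:** Fix $k\le s$, let $h$ be the side of the cubes, and put $\epsilon=h^k(\log n)^2$. By equivalence of norms, there is a constant $C_k\ge1$ such that polynomials $w$ of degree less than $k$ on a cube have two properties. First, $\|w\|\le C_k\operatorname{mean}|w|$. Second, their oscillation on a subcube of side $h/I$ is at most $C_k\|w\|/I$.

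Fix an integer $I\ge4C_k^2$ and divide each cube into $I^d$ subcubes. A given subcube contains no observation with $U_i-g(Z_i)\le\epsilon$ with probability at most $\exp(-c_{P,k}\log^2n)$. With probability tending to one, every subcube therefore contains such an observation.

For large $n$, the Taylor polynomial $\pi_0$ on each cube satisfies $|\pi_0-g|\le\epsilon$, so $\pi_0-\epsilon$ is feasible. Let $\pi$ be feasible with at least as large an integral, and put $w=\pi-\pi_0$. Then $\operatorname{mean}w\ge-\epsilon$, and $w\le2\epsilon$ somewhere in each subcube. Since $|w|=2w_+-w$,
$$\|w\|\le C_k\big(5\epsilon+2C_k\|w\|/I\big),$$
so $\|w\|\le10C_k\epsilon$. Hence, with probability tending to one, maximizers exist and $\|\tilde g_k-g\|\le\epsilon_{n,k}$.

When this holds for all $k\le s$ and $n$ is large, $\hat k\ge s$. The selection rule then gives $\|\tilde g-\tilde g_s\|\le2\epsilon_{n,s}$. ∎

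To estimate $f_0$, put $b_n=1/\log n$ and consider the box
$$\{\max_j|z_j|\le b_n^2,\quad b_n\le u-\hat g(0)\le2b_n\}.$$
Let $\hat f$ be the fraction of observations in this box, divided by its volume. For large $n$ the box lies above the frontier, and it shrinks to $(0,g(0))$ in probability. Empirical frequencies of boxes have uniform error $O_p(n^{-1/2})$, so $\hat f\to f_0$ in probability.

### 4.3 The algorithms

**Algorithm #1:**

[1] Compute $\tilde g$ and $\hat f$, and set $n^*=\lceil n\hat f|Q|\rceil$.

[2] Draw $(Z_i^*,E_i^*)$, $i\le n^*$, independently and uniformly from $Q\times[0,1]$. Set $U_i^*=\tilde g(Z_i^*)+E_i^*$.

[3] Compute $\Delta^*=V(\{(Z_i^*,U_i^*)\})-\tilde g(0)$.

[4] Report $\hat F_n^{(1)}(t)=\Pr(\Delta^*<t\mid\mathcal Z_n)$.

Each replication requires one linear program, and $\tilde g$ need not be convex. This algorithm does not use $s$, whereas the next one does.

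**Algorithm #2:**

[1] Set $\vartheta_n=n^{-1+d/s}$ and $L=s^{2(d+1)}$.

[2] If $\hat F_n^{(1)}(\vartheta_n)\le1/2$, report $\hat F_n^{(2)}=\hat F_n^{(1)}$.

[3] Otherwise, compute DEA estimates $\hat g_1(0),\dots,\hat g_L(0)$ from $L$ disjoint blocks of $\lfloor n/L\rfloor$ observations. Report $\hat F_n^{(2)}=\hat F_n^{(0)}$, where
$$\hat F_n^{(0)}(t)=L^{-1}\#\{j\mid\hat g_j(0)-\hat g(0)<Lt\}.$$

Undefined quantities occur with probability tending to zero, and may be assigned arbitrary values.

### 4.4 Consistency and average error

**Theorem 4.1.** *Let $P\in\mathcal P_s$. Suppose some partial derivative of $g$ of order $k$, with $2\le k<s/d$, is nonzero at $0$. Then Algorithm #1 is consistent at $P$. In particular, it is consistent throughout every quasi-analytic class $\mathcal P\{M\}$.*

**Proof:** Replacing $\tilde g$ by $g$ in steps [2] and [3] changes $\Delta^*$ by at most $2\sup_Q|\tilde g-g|$. After this replacement, the bootstrap sample comes from a fixed DGP in $\mathcal P_1$ with frontier $g$ and boundary density $1/|Q|$. Also $n^*/|Q|=nf_0(1+o_p(1))$. Lemmas 3.1(i), 3.3 and 4.1 therefore give, for every $P\in\mathcal P_s$ and uniformly in $t$,
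$$H_n(t-6\epsilon_{n,s})-o_p(1)\le\hat F_n^{(1)}(t)\le H_n(t+6\epsilon_{n,s})+o_p(1).\tag{4.1}$$
By Lemma 3.1(iv),
$$R_n(\hat F^{(1)},P)\le C(\epsilon_{n,s}/\mu_n)^{1/2}+o(1).\tag{4.2}$$

By hypothesis, the $k$th derivative of $\varphi$ in some direction has absolute value at least $c_P>0$ near $0$. For small $t$, consider a chord of $S_t$ in that direction, of length $l$. The $k$th difference of $\varphi$ along it, with step $l/k$, has absolute value between $c_P(l/k)^k$ and $2^kt$. Thus $l\le C_Pt^{1/k}$, and so $|S_t|\le C_Pt^{1/k}$.

Since $\mu_n\to0$ by Lemma 3.1(ii), inequality (3.1) gives $\mu_n\ge c_Pn^{-k/(k+1)}$ for large $n$. As $s>dk$, the right side of (4.2) tends to zero.

In a quasi-analytic class, $\varphi$ cannot vanish to infinite order at $0$. It would then vanish on a segment, contradicting strict convexity. Some finite $k$ therefore qualifies, and $s$ may be taken arbitrarily large. ∎

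**Theorem 4.2.** *For every $s\ge2$ and $P\in\mathcal P_s$, Algorithm #2 with this $s$ satisfies $\bar R(\hat F^{(2)},P)\le C(\log s)/s$.*

**Proof:** Note that $\epsilon_{n,s}=o(\vartheta_n)$. Relations (4.1), (4.2) and Lemma 3.1(iii) have three consequences.

- Along sample sizes with $\mu_n\ge\vartheta_n/8$, the risk of $\hat F^{(1)}$ tends to zero.
- Along those with $\mu_n<\vartheta_n/8$, we have $\hat F_n^{(1)}(\vartheta_n)\ge15/16-o_p(1)$, so step [3] is used with probability tending to one.
- Along those with $\mu_n\ge8\vartheta_n$, we have $\hat F_n^{(1)}(\vartheta_n)\le1/4+o_p(1)$, so step [2] is used with probability tending to one.

Hence
$$R_n(\hat F^{(2)},P)\le R_n(\hat F^{(0)},P)\,\mathbf 1\{\mu_n<8\vartheta_n\}+o(1).\tag{4.3}$$

Write $\lambda=nf_0$. We have $\hat F_n^{(0)}(t)=\mathbb F(Lt+\Delta_n)$, where $\mathbb F$ is the empirical distribution function of $L$ independent copies of $\Delta_{\lfloor n/L\rfloor}$. The Dvoretzky–Kiefer–Wolfowitz inequality and Lemmas 3.1(i) and 3.3 give
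$$E\|\mathbb F-G(\lambda/L,\cdot)\|\le CL^{-1/2}+o(1).$$

By Lemma 3.1(ii), $\mu(\lambda/L)\ge L^{1/(d+1)}\mu_n=s^2\mu_n$. The shift by $\Delta_n$ therefore changes $G(\lambda/L,\cdot)$ by at most $\min\{1,Cs^{-1}(\Delta_n/\mu_n)^{1/2}\}$. By Lemmas 3.1(iii) and 3.3, this has expectation at most $C/s+o(1)$. Lemma 3.2 now yields
$$R_n(\hat F^{(0)},P)\le C/s+e^{d+1}\big[m(nf_0)-m(nf_0/(eL))\big]+o(1).\tag{4.4}$$

It remains to sum the bracketed terms. Let $N'$ be the largest $n\le N$ with $\mu_n<8\vartheta_n$. If there is none, the first term in (4.3) vanishes for all $n\le N$. Otherwise, (3.3) gives
$$m(N'f_0)\le(d/s)\log N+C_P.$$

Put $v_n=\log(nf_0)$, $\bar m(v)=m(e^v)$ and $b=\log L+2$. Since $\bar m$ is nondecreasing and $1/(2n)\le v_{n+1}-v_n\le1$,
$$\begin{aligned}\sum_{n<N'}\frac{\bar m(v_n)-\bar m(v_n-b+1)}n&\le2\int_{v_1}^{v_{N'}}[\bar m(v)-\bar m(v-b)]\,dv\\&\le2b\,[\bar m(v_{N'})-\bar m(v_1-b)]\\&\le2b(d/s)\log N+C_{P,s}.\end{aligned}$$
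The term $n=N'$ contributes at most one to the sum of weighted risks. Combining this with (4.3) and (4.4) gives $\bar R\le C(1+b)/s\le C(\log s)/s$. ∎

## 5 Lower Bounds

### 5.1 Reduction to pairs of frontiers

Fix $\kappa\in(0,1/2]$. Call $\psi:\mathbb R^d\to[0,\infty)$ *admissible* if it is $C^1$, strictly convex, and equal to $|z|^{1/\kappa}$ outside $[-1,1]^d$.

Appendix A supplies a compact set $W$ and an affine change of coordinates, both common to all admissible $\psi$. They turn the uniform distribution on
$$\mathcal D=W\cap\{u\ge\psi(z)\}$$
into a DGP in $\mathcal P_1$, with $[-1,1]^d$ corresponding to $Q$. If $\psi$ is $C^2$, this DGP also satisfies Assumptions 2.1–2.6 of Kneip et al. (2009). The change of coordinates multiplies all errors in the Poisson model by one constant, so we work directly with $\psi$.

Let $R_n^\circ=E\|\hat F_n-H_n\|$, where $H_n$ is computed from $\psi$ with intensity $n/|\mathcal D|$. By Lemma 3.3, $R_n-R_n^\circ\to0$ at each fixed DGP. It therefore suffices to bound $R_n^\circ$.

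If $\mathcal D_1\subset\mathcal D_0$, the laws of the two samples satisfy $P_0^n\ge(|\mathcal D_1|/|\mathcal D_0|)^nP_1^n$. The triangle inequality gives Le Cam's two-point bound,
$$R_n^\circ(P_0)+R_n^\circ(P_1)\ge(|\mathcal D_1|/|\mathcal D_0|)^n\,\|H_n^0-H_n^1\|.\tag{5.1}$$
We apply it to frontiers indexed by infinitely many fair coin tosses. Passing to one fixed frontier by Fatou's lemma is a standard device for individual lower bounds (Györfi et al., 2002, Chapter 3).

### 5.2 Finitely many derivatives

**Theorem 5.1.** *(i) For every $s\ge2$ and every estimator $\hat F$, some $P\in\mathcal P_s$ with a uniform density satisfies $\bar R(\hat F,P)\ge c(\log s)/s$.*

*(ii) For every $\epsilon\in(0,1)$ and every $\hat F$, some $P\in\mathcal P_1$ has $\bar R(\hat F,P)>0$ although, on $Q\setminus\{0\}$, $g$ is $C^\infty$ and all eigenvalues of its Hessian lie within a factor $1\pm\epsilon$ of one positive constant.*

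**Proof:** *Construction.* Fix a smooth function $\zeta$ with $0\le\zeta\le1$, supported in $(0,1)$ and equal to one on $[1/5,4/5]$. Let $\eta_0\le1/3$ be a sufficiently small constant depending only on $d$, and suppose
$$0<\eta\le\eta_0\min\{1,\kappa\log(1/\eta)\}.\tag{5.2}$$
Put $\ell=\log(1/\eta)/(d+2)$. For a binary sequence $\omega=(\omega_j)_{j\ge j_0}$, with $j_0\ge1$, define
$$\Gamma_\omega(v)=\kappa v+\eta\sum_{j\ge j_0}\omega_j\zeta(v/\ell-j),\qquad\rho_\omega(u)=\exp\{-\Gamma_\omega(-\log u)\}.$$
Then $e^{-\eta}u^\kappa\le\rho_\omega(u)\le u^\kappa$. By (5.2), $|\Gamma_\omega'-\kappa|\le\kappa/4$ and $|\Gamma_\omega''|\le\kappa/4$. Hence $\rho_\omega$ is increasing, and
$$-u^2\rho_\omega''/\rho_\omega=\Gamma_\omega'(1-\Gamma_\omega')+\Gamma_\omega''\ge\kappa/32.$$
Thus $\psi_\omega(z)=\rho_\omega^{-1}(|z|)$ is strictly convex.

We have $\psi_\omega(z)=\exp\{-\Gamma_\omega^{-1}(-\log|z|)\}$, and each derivative of $\Gamma_\omega^{-1}$ of positive order is bounded. It follows that
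$$\partial^\alpha\psi_\omega(z)=O(|z|^{1/\kappa-|\alpha|})\quad\text{as }z\to0.\tag{5.3}$$
In particular, $\psi_\omega$ is admissible. Let $\mathcal D_\omega$ be its support set, and let $\mathcal D_*\supset\mathcal D_\omega$ be the one for $|z|^{1/\kappa}$. Choose $j_0$ so large that $|\mathcal D_\omega|\ge|\mathcal D_*|/2$ for all $\omega$.

*One coin is hard to detect.* Define $u_n$ by $nu_n^{1+d\kappa}=|\mathcal D_*|$. Call $n$ *central* if
$$-(\log u_n)/\ell\in[j+2/5,\ j+3/5]\quad\text{for some }j\ge j_0.$$
The central integers have logarithmic density $1/5$.

Fix a central $n$ and its index $j$. Take two sequences differing only at $j$, and label them by the value of $\omega_j$. Let $K_0\supset K_1$ be the epigraphs of the two functions, and put
$$K'=\{(e^{-\eta}z,u)\mid(z,u)\in K_0\}\subset K_1.$$
The sets $K_0$ and $K_1$ agree at heights above $e^\ell u_n$. The sets $K_1$ and $K'$ agree at heights in $[e^{-\ell/5}u_n,e^{\ell/5}u_n]$.

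Let $\lambda=n/|\mathcal D_0|$, so that $1\le\lambda u_n^{1+d\kappa}\le2$. For $b>0$,
$$\lambda\,|(K_0\setminus K')\cap\{u\le bu_n\}|\le C\eta b^{1+d\kappa}.\tag{5.4}$$
Taking $b=e^\ell$ and using $\kappa\le1/2$ gives $\lambda|\mathcal D_0\setminus\mathcal D_1|\le C\eta^{1/2}\le1/2$. Therefore
$$|\mathcal D_1|/|\mathcal D_0|\ge1-1/(2n),\qquad(|\mathcal D_1|/|\mathcal D_0|)^n\ge1/2.\tag{5.5}$$

*The same coin changes the sampling distribution.* Write $G_0$, $G_1$ and $G'$ for the Poisson distribution functions of $K_0$, $K_1$ and $K'$. Horizontal scaling and Lemma 3.1(ii) give
$$G'(\lambda,t)=G_0(e^{-d\eta}\lambda,t)\le G_0(\lambda,e^{-\eta/2}t).$$
By Lemma 3.1(iii), $G_0(\lambda,\cdot)$ puts mass at least $1/2$ between a quarter of its median and twice its median. At most $6/\eta$ intervals of the form $[e^{-\eta/2}t,t]$ cover this range. Hence
$$\|G_0(\lambda,\cdot)-G'(\lambda,\cdot)\|\ge\eta/12.\tag{5.6}$$

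We next show that $G_1$ is much closer than this to $G'$. Put $t_0=e^{\ell/5}u_n/100$. The cylinder $\{|z|\le t_0^\kappa/2\}\times[t_0,2t_0]$ lies in $K'$ and has mean count at least $ce^{\ell/5}$.

There are finitely many small balls in the unit ball such that any set meeting all of them has the ball of radius $1/2$ in its convex hull. So, except with probability $C\exp(-ce^{\ell/5})$, the $z$-coordinates of the points in the cylinder have $\{|z|\le t_0^\kappa/4\}$ in their hull.

On this event, let $a$ be an optimal dual affine function for the points of $\Pi_\lambda\cap K'$ of height at most $100t_0$. Then $a(0)\ge0$, and $a\le2t_0$ on $\{|z|\le t_0^\kappa/4\}$. Thus $|\nabla a|\le8t_0^{1-\kappa}$. For $(z,u)\in K_0$ with $u\ge100t_0$,
$$a(z)\le2t_0+8t_0(u/t_0)^{1/2}\le u.$$
Consequently $V(\Pi_\lambda\cap K_1)=V(\Pi_\lambda\cap K')=a(0)$, unless $K_1\setminus K'$ contains a point of height below $e^{-\ell/5}u_n$. Applying (5.4) to that possibility,
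$$\|G_1(\lambda,\cdot)-G'(\lambda,\cdot)\|\le C\eta e^{-\ell/5}+C\exp(-ce^{\ell/5})\le\eta/48.\tag{5.7}$$
The last step holds for small $\eta_0$, because $e^{\ell/5}=\eta^{-1/(5d+10)}$.

By (5.5) and Lemma 3.1(i), $\|H_n^1-G_1(\lambda,\cdot)\|\le C/n$. With (5.6) and (5.7), this gives $\|H_n^0-H_n^1\|\ge\eta/24$ for all large central $n$, whatever the other coins.

*Conclusion.* By (5.1) and (5.5), the mean of $R_n^\circ$ over fair coins $\omega$ is at least $\eta/96$ at every large central $n$. The logarithmic averages are bounded, so the reverse Fatou lemma gives $E_\omega\bar R\ge\eta/480$. Some fixed $\omega$ therefore has $\bar R\ge\eta/480$.

For (i), take $\kappa=1/(s+1)$ and $\eta=\eta_0(\log s)/(3s)$. Then $\log(1/\eta)\ge\frac12\log s$, which verifies (5.2). By (5.3), $\psi_\omega\in C^s$.

For (ii), take $\kappa=1/2$. At $z\ne0$, the radial and tangential eigenvalues of the Hessian are
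$$\frac{\psi_\omega}{|z|^2}\cdot\frac{\Gamma_\omega'(1-\Gamma_\omega')+\Gamma_\omega''}{(\Gamma_\omega')^3}\qquad\text{and}\qquad\frac{\psi_\omega}{|z|^2}\cdot\frac1{\Gamma_\omega'}.$$
Both tend to $2$, uniformly in $z$ and $\omega$, as $\eta\to0$. ∎

Part (ii) shows that continuity of the Hessian cannot be replaced by positive upper and lower bounds, however close together they are. Part (i) and Theorem 4.2 give the first main result.

**Corollary 5.1.** *There are positive constants $c$ and $C$, depending only on $p+q$, such that for every integer $s\ge2$,*
$$c\,\frac{\log s}s\le\inf_{\hat F}\sup_{P\in\mathcal P_s}\bar R(\hat F,P)\le C\,\frac{\log s}s.$$

### 5.3 Infinitely many derivatives

For infinitely differentiable frontiers, Theorem 4.2 makes the average error as small as desired. Consistency can still be impossible, and at many points at once.

For $z$ interior to $Q$, let $R_{n,z}$ be the risk of an estimator $\hat F_{n,z}$ of the law of $\hat g(z)-g(z)$. We assume joint measurability in $z$ and the data. When $p=1$, varying $z$ amounts to varying the output vector of the evaluated firm. Lemma 3.3 and (5.1) apply at each such $z$.

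**Theorem 5.2.** *Suppose $\sum_kM_{k-1}/M_k<\infty$, and let $\epsilon\in(0,1)$. For every family of estimators $\hat F_{n,z}$, there is a $P\in\mathcal P\{M\}$ with a uniform density such that*
$$\limsup_{n\to\infty}R_{n,z}\ge c$$
*at $z=0$ and on a subset of $Q$ of measure at least $(1-\epsilon)|Q|$. The constant $c>0$ depends only on $d$.*

**Proof:** Take $\kappa=1/2$ in Section 5.1. Let $A>1$ be a constant depending only on $d$, to be chosen below.

*Mollifiers.* We use the classical construction in Hörmander (1990, Section 1.3). Convolve the uniform densities on $[-a_k,a_k]$, $k\ge1$. Here $a_k=M_{k-1}/M_k$ for large $k$, and the remaining $a_k$ are as small as we please. The result is a smooth, even density of arbitrarily small support. Its $j$th derivative has $L^1$ norm at most $(a_1\cdots a_j)^{-1}=O(M_j)$.

Take products of $d$ such densities as mollifiers. Log-convexity gives $M_iM_j\le M_{i+j}$. Hence mollifying a bounded function produces a function $h$ with
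$$\|h\|_M:=\sup_\alpha\|\partial^\alpha h\|/M_{|\alpha|}<\infty.$$

*Nested balls.* We construct finite families $\mathcal B_1,\mathcal B_2,\dots$ of disjoint closed balls. The balls of $\mathcal B_1$ lie in $(-1,1)^d$ and cover all but a fraction $\epsilon/2$ of it. One of them is centered at $0$.

Each $B\in\mathcal B_k$, with center $c_B$ and radius $r_B$, has a concentric *core* of radius in $[3r_B/4,r_B)$. Its *children* are finitely many disjoint closed balls inside the core, of radius at most $r_B/\sqrt{2A}$, one of them centered at $c_B$. By taking the core large and using Vitali's covering theorem, we make the children cover all but a fraction $2^{-k-1}\epsilon$ of $B$. The children of all balls in $\mathcal B_k$ form $\mathcal B_{k+1}$.

The set $\mathcal E=\bigcap_k\bigcup_{B\in\mathcal B_k}B$ covers at least a fraction $1-\epsilon$ of the cube. It contains no segment, because the radii tend to zero.

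*Frontiers.* For each ball $B$, choose $r'$ strictly between its core radius and $r_B$. Let $w_B$ be a mollification of $(r'^2-|z-c_B|^2)_+$. Before mollification, adding $|z|^2$ gives the maximum of $|z|^2$ and an affine function, and mollifying $|z|^2$ changes it only by a constant. With a narrow mollifier, therefore, $w_B$ is supported inside $B$, $0\le w_B\le r_B^2$, and $|z|^2+w_B$ is convex and is affine on the core.

Let $q_B$ be a narrow mollification of $|z-c_B|^2$ times the indicator of a ball slightly larger than $B$. We arrange that $q_B-|z-c_B|^2$ is constant on a neighborhood of $B$, and that $q_B$ is supported within distance $2r_B$ of $c_B$. We also arrange that the supports within a generation are disjoint and interior to the parent balls, or to the cube for the first generation. Put
$$h_B=r_B^{-d-2}\Big(q_B+\sum_{B'\text{ child of }B}w_{B'}\Big).$$
Then $h_B\ge0$ and $\int h_B\le C_0$, where $C_0$ depends only on $d$. On a neighborhood of $B$, the Hessian of $h_B$ is positive semidefinite. There it is positive definite off the children and zero on their cores.

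Let $\psi^{(1)}=|z|^2+\sum_{B\in\mathcal B_1}w_B$ and $\mathcal D_*=W\cap\{u\ge\psi^{(1)}(z)\}$. Give each ball a coin $\omega_B\in\{0,1\}$. For integers $n_k$, put $\lambda_k=n_k/|\mathcal D_*|$ and
$$\psi^{(k+1)}=\psi^{(k)}+\lambda_k^{-1}\sum_{B\in\mathcal B_k}A^{\omega_B}h_B,\qquad\psi_\omega=\lim_k\psi^{(k)}.$$
For $B\in\mathcal B_k$, write $\tau_B=1/(\lambda_kr_B^d)$. Choose $n_k\ge4C_0A$ increasing so fast that, for all $\omega$:

(a) $\psi^{(k)}$ is convex, is affine on the cores of $\mathcal B_k$, and has positive definite Hessian off the balls of $\mathcal B_k$;

(b) $\|\psi^{(k+1)}-\psi^{(k)}\|_M\le2^{-k}$;

(c) $0\le\psi_\omega-\psi^{(k+1)}\le\frac12\min_{B\in\mathcal B_k}\tau_B$, and $|\mathcal D_\omega|\ge|\mathcal D_*|/2$.

Conditions (b) and (c) only require rapid growth of $n_k$. Condition (a) follows by induction. Near the balls of $\mathcal B_k$, the added term has the required Hessian. On the rest of its support, a compact set, the Hessian of $\psi^{(k)}$ is uniformly positive definite and dominates when $n_k$ is large. Only finitely many coins are involved at each step.

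By (b), $\psi_\omega$ obeys the derivative bounds defining $\mathcal P\{M\}$. Near a point outside $\mathcal E$, the sequence $\psi^{(k)}$ is eventually constant, so the Hessian of $\psi_\omega$ is positive definite there. As $\mathcal E$ is closed and contains no segment, $\psi_\omega$ is strictly convex. It is therefore admissible.

*Effect of one coin.* Let $B\in\mathcal B_k$, write $r=r_B$ and $\tau=\tau_B$, and suppose $z$ lies in the *inner half* $\{|z-c_B|\le r/2\}$. The ball $\{|z'-z|\le r/4\}$ lies in the core. The children contribute at most $\tau/2$ to $\lambda_k^{-1}A^{\omega_B}h_B$. By (a) and (c), there is thus an affine function $a$ with
$$0\le\psi_\omega(z')-a(z')-A^{\omega_B}\tau|z'-z|^2/r^2\le\tau\qquad(|z'-z|\le r/4).\tag{5.8}$$
At sample size $n_k$, the Poisson intensity lies in $[\lambda_k,2\lambda_k]$.

Suppose $\omega_B=0$. Over each of the $2^d$ orthants of the ball in (5.8), the region between $a+2\tau$ and $a+C_1\tau$ lies in the epigraph. Its mean count is at least $c(C_1-2)$. Choose $C_1=C_1(d)$ so that all these regions are occupied with probability at least $3/4$. The Poisson distribution function at $z$ then satisfies $H_{n_k}^0(C_1\tau)\ge3/4$.

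Suppose $\omega_B=1$. An error below $C_1\tau$ requires a point below $a+(C_1+1)\tau$. The convex set $\{\psi_\omega-a<(C_1+1)\tau\}$ contains $z$. If $A>16(C_1+1)$, then (5.8) and convexity confine it to the ball of radius $r((C_1+1)/A)^{1/2}$ about $z$, where $\psi_\omega\ge a$. Therefore
$$H_{n_k}^1(C_1\tau)\le C(C_1+1)^{1+d/2}A^{-d/2}\le1/4$$
for a suitable $A=A(d)$.

Changing $\omega_B$ from $0$ to $1$ removes volume at most $C_0A/\lambda_k$. Hence
$$(|\mathcal D_1|/|\mathcal D_0|)^{n_k}\ge(1-2C_0A/n_k)^{n_k}\ge e^{-4C_0A}.$$
By (5.1), whatever the other coins, at least one value of $\omega_B$ gives $R_{n_k,z}^\circ\ge c_1:=e^{-4C_0A}/4$.

*Conclusion.* Let the coins be independent and fair, and suppose $z$ lies in infinitely many inner halves. Given the coins of any finite number of generations, the event $\{\limsup_nR_{n,z}^\circ\ge c_1\}$ has conditional probability at least $1/2$. By Lévy's zero–one law, it has probability one.

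The origin lies in an inner half in every generation. Let $\mathcal E_k$ be the set of points of $\mathcal E$ that avoid all inner halves from generation $k$ onward. Suppose $z\in\mathcal E_k$ lies in a ball $B$ of such a generation. The ball of radius $2r_B$ about $z$ contains the inner half of $B$, which misses $\mathcal E_k$. So no point of $\mathcal E_k$ is a density point of it, and $|\mathcal E_k|=0$.

Almost every point of $\mathcal E$ therefore lies in infinitely many inner halves. Fubini's theorem gives one $\omega$ for which the conclusion holds at $0$ and almost everywhere on $\mathcal E$. ∎

The number $\epsilon$ cannot be taken to be zero. The Hessian of a strictly convex $C^\infty$ frontier is nonzero on a dense open set, and Algorithm #1, centered at any point of that set, is consistent. Theorems 4.1 and 5.2 give the second main result.

**Corollary 5.2.** *Let $M$ be log-convex with $M_0=1$. An estimator of $F_n$ that is consistent at every $P\in\mathcal P\{M\}$ exists if and only if $\sum_kM_{k-1}/M_k=\infty$. In that case Algorithm #1 is such an estimator.*

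## 6 Summary and Conclusions

The nonsingular Hessian behind the bootstrap of Kneip et al. (2009) cannot simply be dropped, whatever rescaling or choice of smoothing parameters is used. Under Assumptions 2.1 and 2.2, it can be replaced by one nonzero derivative of order $k\ge2$ together with more than $dk$ continuous derivatives. It can also be replaced by quasi-analyticity. With $s$ derivatives alone, a logarithmic average error of order $(\log s)/s$ is unavoidable in the worst case, and this order is attainable.

Algorithm #2 uses the value of $s$, and we have not shown that one procedure attains the bound for all $s$ simultaneously. Its number of blocks was chosen to simplify the proof. We make no claim about the finite-sample performance of either algorithm.

## Appendix A: Embedding the Examples in a Production Model

Write $Q=[-\beta,\beta]^d$ and $u_0=|x_0|/2$. Choose a slightly larger cube $Q'$ such that $Q'\times\{u_0\}$ still has positive inputs and outputs. The compact set
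$$W_0=\{(tz^x,z^y,tu_0)\mid z\in Q',\ 1/2\le t\le4\}$$
lies in the open positive orthant and has $(x_0,y_0)$ in its interior. For $\sigma>0$ and a vector $b\in\mathbb R^q$ with positive entries, let
$$\Phi(z,u)=(\beta z,\ u_0+\beta b'z^y+\sigma u),\qquad W=\Phi^{-1}(W_0).$$

The $z$-projection of $W$ does not depend on $b$ or $\sigma$. Outside an open ball containing it, replace $|z|^{1/\kappa}$ by a fixed radial, strictly convex, Lipschitz continuation. This leaves the distribution of the data unchanged. By convexity, all admissible $\psi$ then share a Lipschitz constant and are uniformly bounded on bounded sets. Put
$$g(z)=u_0+b'z^y+\sigma\psi(z/\beta),\qquad\Psi=\{(x,y)\in\mathbb R_+^{p+q}\mid u\ge g(z)\}.$$

Choose first $b$ and then $\sigma$ so small that, for every admissible $\psi$:

- $g>u_0/2$ whenever $y\ge0$, and $g<2u_0$ on the $z$-projection of $W_0$;
- the graph of $g$ over $Q$ is interior to $W_0$;
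- the Lipschitz constant of $\sigma\psi(\cdot/\beta)$ is smaller than every entry of $b$ and of $x_0/|x_0|$.

By the last condition, $u-g(z)$ increases in each input and decreases in each output, at rates bounded away from zero. Thus $\Psi$ is closed, convex and freely disposable. It contains no point with $x=0$. Its frontier is strictly convex within the positive orthant, which is how strict convexity has to be read under free disposability.

The uniform density on $\Psi\cap W_0=\Phi(\mathcal D)$ satisfies Assumption 2.2. Contracting the inputs of a point of this support to the frontier keeps it in $W_0$, so the density is positive at the projected point.

Finally, the efficiency $\theta$ solves $\theta u=g(\theta z^x,z^y)$, and the difference of the two sides has positive derivative in $\theta$. If $\psi$ is $C^2$, the implicit function theorem makes $\theta$ twice continuously differentiable on the support. This verifies Assumptions 2.1–2.6 of Kneip et al. (2009).
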